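# Rates of Asymptotic Regularity in Finite Dimension for a Multi-Step Algorithm with Freely Varying Step Sizes

Claude

*Autonomous unpublished manuscript*

Abstract—**The multi-step algorithm of Ceng, Lur and Wen lets its step sizes vary arbitrarily in fixed compact intervals. We ask how fast $\|x_{n+1}-x_n\|$ must then decay, uniformly over all problems in $\mathbf R^d$ with a common solution within unit distance of the starting point. For the underlying iteration without viscosity terms, constant step sizes give $O(n^{-1/2})$ in every dimension. With free step sizes, we prove that the worst case over affine data has exact order $n^{-1/2^{d-1}}$. For nonlinear data a polynomial rate still holds, with no error bound assumption, and the best exponent lies between $2^{-320d}$ and $700d^24^{-d}$. No rate is independent of the dimension. The upper bounds extend to bounded runs of the full algorithm, with an additional term for the viscosity parameters.**

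Keywords: Asymptotic regularity; Variable step size; Generalized mixed equilibrium; Variational inequality; Inverse strongly monotone mapping

## 1 Introduction

Let $H$ be a real Hilbert space, and let $P_C$ denote the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $B$ is $\eta$-inverse strongly monotone if

$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$$

on its domain. The variational inequality problem (VIP) for $B$ asks for $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. The generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$

We keep the standing assumptions of [1]. Thus $\Theta$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The function $\varphi$ is proper, convex and lower semicontinuous, and one of the coercivity conditions (B1), (B2) of [1] holds. The resolvent $T_r^{(\Theta,\varphi)}$ is then defined on all of $H$ [3]. It equals $(I+r\mathcal A)^{-1}$ for the maximal monotone operator given on $\operatorname{dom}\varphi$ by

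$$\mathcal Ax=\{v:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle v,y-x\rangle,\ \forall y\in C\}.\tag{1.1}$$

In 2015, Ceng, Lur and Wen [1] proposed the following algorithm for a common solution of $M$ GMEPs, $N$ VIPs and the fixed point problems of nonexpansive mappings $T_1,T_2,\dots$:

$$\begin{cases}u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\ z_n=P_C(I-\lambda_{N,n}B_N)\cdots P_C(I-\lambda_{1,n}B_1)u_n,\\ y_n=\alpha_n\gamma f(y_n)+\beta_nz_n+((1-\beta_n)I-\alpha_nV)W_ny_n,\\ x_{n+1}=\sigma_n\gamma f(y_n)+(I-\sigma_n\mu F)W_ny_n.\end{cases}\tag{1.2}$$

Here $A_k,B_i$ are inverse strongly monotone, and $f,V,F$ are the Lipschitz mappings that define the viscosity terms. The $W$-mapping [4] is $W_nx=U_1$, where $U_{n+1}=x$, $U_k=\lambda_kT_kU_{k+1}+(1-\lambda_k)x$ and $0<\lambda_k\le\bar\lambda<1$.

Two features of [1] suggest our question. The step sizes $r_{k,n},\lambda_{i,n}$ are only confined to compact intervals, with no condition on their variation. At the same time, the strong convergence theorem assumes that $\|x_{n+1}-x_n\|\to0$. *How fast must this quantity decay when the step sizes are completely free?*

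With constant step sizes one iterates a single averaged mapping. The rate is then $O(n^{-1/2})$, even in normed spaces [5], and suitable viscosity terms improve it to $O(1/n)$ [6]. For variable parameters, rates have been obtained under summable variation [7] or Hölder-type error bounds [8]. General Fejér monotonicity arguments on compact sets give rates of metastability [9], which do not bound a prescribed iterate.

The closest work in spirit is that of Beretta, Cesari, Colomboni and Paudice [10], who determine how the last iterate of the constant-step subgradient method depends on the dimension. There the dimension accounts for at most a logarithmic factor. Here it determines the exponent.

We shall use the following standard facts (see, e.g., [15] for averaged mappings and resolvents).

**Proposition 1.1.** Let $\mathcal A$ be maximal monotone, let $B:H\to H$ be $\eta$-inverse strongly monotone, and put $S=S(\lambda)=(I+\lambda\mathcal A)^{-1}(I-\lambda B)$ for $0<\lambda<2\eta$. Then:

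(i) $\|Sx-Sy\|^2\le\|x-y\|^2-(1-\frac\lambda{2\eta})\|(x-Sx)-(y-Sy)\|^2$;

(ii) $\|x-S(\lambda)x\|$ is nondecreasing in $\lambda$, and $\|x-S(\lambda)x\|/\lambda$ is nonincreasing;

(iii) if $v\in(\mathcal A+B)y$, then

$$\|Sx-y\|^2\le\|x-y\|^2-(1-\tfrac\lambda{2\eta})\|x-Sx\|^2-2\lambda\langle v,Sx-y\rangle.$$

Part (ii) is the usual resolvent comparison for the operator $\mathcal A(\cdot)+Bx$. Part (iii) follows from the monotonicity of $\mathcal A$ and the bound $\langle Bx-By,Sx-y\rangle\ge-\|x-Sx\|^2/(4\eta)$.

In this paper we answer the question for consistent problems in $\mathbf R^d$. We find the exact worst-case exponent for affine data. For nonlinear data we show that the exponent is $2^{-\Theta(d)}$, and that it is strictly smaller than the affine one when $d\ge9$. To our knowledge, no uniform rate was previously known in this generality.

The use of earlier iterates as reference points goes back at least to Shamir and Zhang [11]. Our geometric Lemma 2.4 is related in spirit to estimates for self-contracted curves [12], and Lemma 2.6 is a splitting version of Kobayashi-type estimates [14]. Repeated square roots also occur, for a different reason, in Sturm's error bounds [13].

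## 2 Main Results

From now on $H=\mathbf R^d$. We use the following notation.

- For $1\le j\le J$, $\mathcal A_j$ is maximal monotone and $B_j:H\to H$ is $\eta_j$-inverse strongly monotone.
- $p$ is a common zero of the operators $\mathcal A_j+B_j$.
- $S_j(\lambda)=(I+\lambda\mathcal A_j)^{-1}(I-\lambda B_j)$. The data are called *affine* if all these mappings are affine.
- The step sizes $\lambda_{j,n}\in[a_j,b_j]\subset(0,2\eta_j)$ are arbitrary.
- $\rho(x)=(\sum_j\|x-S_j(a_j)x\|^2)^{1/2}$ is the joint residual. It is $2\sqrt J$-Lipschitz and vanishes exactly at the common zeros.
- Unless stated otherwise, $c$ and $K$ are positive constants depending only on $J$ and the numbers $a_j,b_j,\eta_j$. They may change from line to line, but do not depend on $d$.

The basic iteration is

$$x_{n+1}=G_nx_n,\qquad G_n=S_J(\lambda_{J,n})\cdots S_1(\lambda_{1,n}).\tag{2.1}$$

It covers the GMEP and VIP steps of (1.2). We allow errors in order to treat the whole algorithm.

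**Theorem 2.1.** Let $x_1,\dots,x_{n+1}$ lie within distance $R$ of $p$, and assume that $\|x_{s+1}-G_sx_s\|\le\varepsilon R$ for $1\le s\le n$. Put $\tau=1/n+\varepsilon$.

(I) For arbitrary data,
$$\rho(x_n)+\|x_{n+1}-x_n\|\le KR\,\tau^{2^{-320d}}.$$

(II) For affine data,
$$\rho(x_n)+\|x_{n+1}-x_n\|\le KR\,\tau^{2^{1-d}}.$$

For an exact orbit of (2.1), one may take $\varepsilon=0$ and $R=\|x_1-p\|$.

**Theorem 2.2.** Fix $0<a<b<2\eta$. In the following instances of (2.1), all step sizes belong to $\{a,b\}$, all $\eta_j$ equal $\eta$, $p=0$ and $\|x_1\|=1$.

(I) For all $d,n\ge1$, there is an instance consisting of two VIPs with linear mappings and $C=\mathbf R^d$ such that
$$\|x_{n+1}-x_n\|\ge c\,n^{-2^{1-d}}.$$

(II) Let $q\in(\frac12,1)$ and an integer $h\ge2$ satisfy $1+q^h<\min\{2q,1/q\}$, and let $d\ge h+3$. For arbitrarily large $m$, there is an instance consisting of three GMEPs and two VIPs such that
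$$\|x_{m+1}-x_m\|\ge c'\,m^{-(q/2)^{d-h-1}},$$
where $c'>0$ does not depend on $m$.

Let $\vartheta_d$ be the supremum of the exponents $\vartheta$ for which all orbits of (2.1) satisfy $\|x_{n+1}-x_n\|\le K'\|x_1-p\|n^{-\vartheta}$. Here $K'$ may depend on $\vartheta$, $d$, $J$ and the $a_j,b_j,\eta_j$. Define $\vartheta_d^{\rm aff}$ in the same way for affine data. The two theorems give

$$\vartheta_d^{\rm aff}=2^{1-d},\qquad 2^{-320d}\le\vartheta_d\le700\,d^2\,4^{-d}.\tag{2.2}$$

For the last inequality with $d\ge8$, take $q=\frac12(1+\frac1d)$ and $h=\lceil\log_2d\rceil+2$. Then $q^h\le e/(4d)$ and $(q/2)^{d-h-1}\le e\,4^{h+1-d}$. For $d\le7$ it follows from Theorem 2.2(I). The choice $q=5/8$, $h=3$ shows that $\vartheta_d<\vartheta_d^{\rm aff}$ for all $d\ge9$.

**Corollary 2.3.** Consider (1.2) in $\mathbf R^d$, with a common solution $p$. Assume that each step size stays in a compact subinterval of $(0,2\eta)$, where $\eta$ is the constant of the corresponding mapping, and that $\beta_n$ stays in a compact subinterval of $(0,1)$. Suppose that $R$ bounds

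$$\|x_n-p\|,\quad\|y_n-p\|,\quad\|\gamma f(y_n)-VW_ny_n\|,\quad\|\gamma f(y_n)-\mu FW_ny_n\|$$

for all $n$. Then

$$\|x_{n+1}-x_n\|\le KR\Big(\frac1n+\max_{n/2\le s\le n}(\alpha_s+\sigma_s)\Big)^{\vartheta}$$

with $\vartheta=2^{-320d}$. Here $K$ depends only on $M,N,\bar\lambda$, the intervals and the inverse strong monotonicity constants.

If $P_C$, the resolvents, and all $A_k,B_i,T_n$ are affine, one may take $\vartheta=2^{1-d}$. For $d\ge2$ this exponent cannot be increased in general, even when $\sigma_n=1/(n+1)$ and $\alpha_n\le\sigma_n^2$.

The nonlinear bound rests on a geometric fact: if each point of a sequence is at least as close as its predecessor to all points before that predecessor, then the sequence has length $O(d)$.

**Lemma 2.4.** Let $z_0,\dots,z_L\in\mathbf R^d$ satisfy $z_j\ne z_L$ for $j<L$, and
$$\|z_{l+1}-z_j\|\le\|z_l-z_j\|,\qquad 0\le j<l<L.$$
Then $L\le316d$.

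**Proof.** Translate so that $z_L=0$, and put $\ell_j=\|z_{j+1}-z_j\|$. For $j<l$ we have $0<\|z_j\|\le\|z_l-z_j\|\le\ell_j$. Consequently

$$\ell_l\le2\ell_j,\qquad2\langle z_l,z_j\rangle\le\|z_l\|^2\qquad(j<l<L).\tag{2.3}$$

Divide $\{0,\dots,L-1\}$ into consecutive blocks. Block $0$ starts at $t_0=0$. If block $g$ starts at $t_g$, put $D_g=\ell_{t_g}$ and start the next block at the first later index $l$ with $\ell_l<D_g/2$. Then $D_{g+1}<D_g/2$, and $D_g/2\le\ell_l\le2D_g$ in block $g$.

*Step 1.* The vectors $v_g=z_{t_g}/D_g$ have norm at most one. By (2.3), $\langle v_g,v_{g'}\rangle\le2^{-|g-g'|-1}$ for $g\ne g'$. Write their Gram matrix as $\Gamma_+-\Gamma_-$, using entrywise positive and negative parts. The row sums give $\|\Gamma_+\|\le2$.

By the Perron–Frobenius theorem, $\|\Gamma_-\|$ is the largest eigenvalue of $\Gamma_-$. It is at most $2$ because $\Gamma_+-\Gamma_-$ is positive semidefinite. Hence the Gram matrix has norm at most $4$, and

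$$\sum_g\langle v_g,w\rangle^2\le4\|w\|^2,\qquad\forall w\in\mathbf R^d.\tag{2.4}$$

*Step 2.* For $j<l<L$ define
$$\phi_{lj}=\frac{\|z_l-z_j\|^2-\|z_{l+1}-z_j\|^2}{\ell_l\ell_j}\ge0.$$
Fix $j$ in block $g$. The numerators telescope, so the sum of $\phi_{lj}$ over the later indices of that block is at most $2\ell_j/D_g\le4$. For a block $g'>g$, the sum is at most

$$\frac{2(\|z_{t_{g'}}-z_j\|^2-\|z_j\|^2)}{D_{g'}\ell_j}\le2^{2-(g'-g)}+4|\langle v_{g'},z_j/\ell_j\rangle|.$$

Squaring these block sums and using (2.4), we obtain

$$\sum_{l>j}\phi_{lj}^2\le16+(4/\sqrt3+8)^2<125.$$

*Step 3.* Put $u_j=(z_{j+1}-z_j)/\ell_j$. For $l\ge j+2$, expansion of the squares gives
$$2\langle u_l,u_j\rangle=(\ell_{j+1}/\ell_j)\phi_{l,j+1}-\phi_{lj}.$$
This is a difference of nonnegative numbers, so $\langle u_l,u_j\rangle^2\le\phi_{l,j+1}^2+\phi_{lj}^2/4$. The Gram matrix $\Gamma$ of the unit vectors $u_j$ therefore satisfies
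$$\operatorname{tr}\Gamma^2\le L\big(3+2\cdot\tfrac54\cdot125\big)\le316L.$$
Its rank is at most $d$, whence $L^2=(\operatorname{tr}\Gamma)^2\le d\operatorname{tr}\Gamma^2\le316dL$. □

**Lemma 2.5.** For all $x,y$ and $s$, we have $\|x-G_sx\|\le K\rho(x)$ and

$$\|G_sx-y\|^2\le\|x-y\|^2-c\rho(x)^2+K\rho(y)\big(\|x-y\|+\rho(y)\big).\tag{2.5}$$

**Proof.** Write $S_j=S_j(\lambda_{j,s})$, $x^0=x$, $x^j=S_jx^{j-1}$ and $\Delta(x)=\sum_j\|x^j-x^{j-1}\|$. Nonexpansiveness gives
$$\big|\,\|x^j-x\|-\|S_jx-x\|\,\big|\le\|x^{j-1}-x\|.$$
Together with Proposition 1.1(ii), this yields $c\rho\le\Delta\le K\rho$, and hence the first assertion. Summing Proposition 1.1(i) over $j$ and using $\|u-v\|^2\ge\frac12\|u\|^2-\|v\|^2$, we get
$$\|G_sx-G_sy\|^2\le\|x-y\|^2-c\Delta(x)^2+K\Delta(y)^2.$$
Finally, $\|G_sx-y\|^2\le\|G_sx-G_sy\|^2+2\|x-y\|\Delta(y)+\Delta(y)^2$. □

**Proof of Theorem 2.1.** After translation and scaling, $p=0$ and $R=1$. We may assume that $\tau<1$. By (2.5), for $\|y\|\le1$,

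$$\|x_{s+1}-y\|^2\le\|x_s-y\|^2-c\rho(x_s)^2+K(\rho(y)+\varepsilon).\tag{2.6}$$

Also $\|x_{s+1}-x_s\|\le K\rho(x_s)+\varepsilon$, so it suffices to bound $\rho(x_n)$.

(I) Summing (2.6) with $y=0$ gives an index $n_0\le n$ with $\rho(x_{n_0})^2\le K\tau$. We construct points $z_k=x_{n_k}$ recursively. If $z_k\ne x_n$, let $n_{k+1}$ be the least index in $(n_k,n]$ such that $s\mapsto\|x_s-z_k\|$ is nonincreasing for $n_{k+1}\le s\le n$. The construction ends with $z_L=x_n$. These points satisfy the hypotheses of Lemma 2.4, so $L\le316d$.

For $s=n_{k+1}-1$ we have $\|x_{s+1}-z_k\|\ge\|x_s-z_k\|$, either by minimality or because $s=n_k$. Thus (2.6) gives $\rho(x_s)^2\le K(\rho(z_k)+\varepsilon)$. Since $\rho$ is Lipschitz, $\rho(x_{s+1})\le K(\rho(x_s)+\varepsilon)$.

The numbers $\delta_k=\rho(z_k)+\varepsilon$ therefore satisfy $\delta_0\le K_1\sqrt\tau$ and $\delta_{k+1}\le K_1\sqrt{\delta_k}$ for a fixed $K_1\ge1$. Induction gives $\delta_L\le K_1^2\tau^{2^{-L-1}}$, which proves (I).

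(II) The mappings are now linear. In a suitable orthonormal basis $e_1,\dots,e_d$,
$$\rho(x)^2=\sum_i\nu_i^2\langle x,e_i\rangle^2,\qquad0=\nu_0\le\nu_1\le\dots\le\nu_d\le K.$$
Put $\rho_k(x)^2=\sum_i\min\{\nu_i,\nu_k\}^2\langle x,e_i\rangle^2$.

If $n\le2d$, then $\tau^{2^{1-d}}\ge1/2$ and there is nothing to prove. Otherwise let $m=\lfloor(n-1)/d\rfloor$ and
$$\delta_k=\frac1m+\varepsilon+\max_{1+km\le s\le n}\rho_k(x_s).$$
We use an elementary observation. If $0\le g_s\le1$, $0\le\theta\le1$, and $g_{s+1}\le(1-\theta)g_s+\delta$ for $m$ consecutive steps, then $\theta g_s\le1/m+\delta$ at the end of those steps.

*Step 1.* Fix $k<d$. Let $g_s$ be the squared distance from $x_s$ to $\operatorname{span}\{e_1,\dots,e_k\}$. Apply (2.6) with $y$ equal to the projection of $x_s$ onto this subspace. Since $\rho(y)\le\rho_k(x_s)$,
$$g_{s+1}\le(1-c\nu_{k+1}^2)g_s+K\delta_k\qquad(s\ge1+km),$$
where $c$ is decreased so that $c\nu_d^2\le1$. Hence $\nu_{k+1}^2g_s\le K\delta_k$ for $s\ge1+(k+1)m$.

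Now $\rho_{k+1}(x_s)^2\le\rho_k(x_s)^2+\nu_{k+1}^2g_s$ and $\delta_k\le K$, so $\delta_{k+1}\le K\sqrt{\delta_k}$. As $\delta_0\le4d\tau$ and $(4d)^{2^{1-d}}\le4$, we obtain

$$\delta_{d-1}\le K\tau^{2^{1-d}}.\tag{2.7}$$

*Step 2.* We show that the last coordinate costs no further square root. Write $e=e_d$. We claim that

$$|\langle G_se,e\rangle|\le1-c\nu_d+K\nu_{d-1}.\tag{2.8}$$

The linear mapping $D_j=I-S_j(\lambda_{j,s})$ is monotone and satisfies $\|D_jv\|\le K\rho(v)$. For a unit vector $v\perp e$, the inequality $\langle D_j(e-v),e-v\rangle\ge0$ gives $\langle D_je,v\rangle\le\langle D_je,e\rangle+K\nu_{d-1}$. Consequently
$$\nu_d\le\sum_j\|D_je\|\le2\sum_j\langle D_je,e\rangle+K\nu_{d-1}.$$
Since $\|G_s-I+\sum_jD_j\|\le K\nu_d^2$, it follows that
$$1-K\nu_d\le\langle G_se,e\rangle\le1-\tfrac12\nu_d+K\nu_{d-1}+K\nu_d^2.$$
This proves (2.8) when $\nu_d$ is below a suitable constant. Above that constant, (2.8) follows from $\|G_se\|^2\le1-c\nu_d^2$, which is (2.5) with $y=0$.

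Write $x_s=y+\xi_se$ with $y\perp e$. For $s\ge1+(d-1)m$, both $\rho(y)$ and $\nu_{d-1}|\xi_s|$ are at most $\delta_{d-1}$. Hence (2.8) and $\|G_sy-y\|\le K\rho(y)$ give
$$|\xi_{s+1}|\le(1-c\nu_d)|\xi_s|+K\delta_{d-1}.$$
Thus $\nu_d|\xi_n|\le K\delta_{d-1}$, and so $\rho(x_n)\le K\delta_{d-1}$. Now apply (2.7). □

For the lower bounds we compare an orbit with an explicit model path.

**Lemma 2.6.** Let $\{x_s\}$ satisfy (2.1). Let $y_1=x_1$, let $v_{j,s}\in(\mathcal A_j+B_j)y_s$, and define the defects
$$\zeta_s=y_{s+1}-y_s+\sum_j\lambda_{j,s}v_{j,s}.$$
Then
$$\|x_n-y_n\|\le K\Big(\sum_{s<n}\sum_j\|v_{j,s}\|^2\Big)^{1/2}+\sum_{s<n}\|\zeta_s\|.$$

**Proof.** Put $w=\sum_j\lambda_{j,s}v_{j,s}$. Sum Proposition 1.1(iii) over the $J$ substeps with $y=y_s$. Every intermediate point is within $\Delta(x_s)$ of $x_{s+1}$, so
$$\|x_{s+1}-y_s\|^2+2\langle w,x_{s+1}-y_s\rangle\le\|x_s-y_s\|^2-c\Delta(x_s)^2+K\Delta(x_s)\sum_j\|v_{j,s}\|.$$
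Adding $\|w\|^2$ and using Young's inequality gives
$$\|x_{s+1}-y_{s+1}+\zeta_s\|^2\le\|x_s-y_s\|^2+K\sum_j\|v_{j,s}\|^2.$$
The assertion follows by induction and the triangle inequality. □

**Proof of Theorem 2.2.** (I) The orbit will wait near $e_1$ and then pass through successive quarter turns, each with roughly the square root of the preceding speed.

If $d=1$, or if $n$ is bounded by a constant, take $B_1=\theta I/n$ with a small $\theta>0$ and $B_2=0$. An example extends to higher dimensions by adding zero blocks. Moreover, $n^{-2^{1-d}}\ge1/16$ when $d=\lfloor\log_2\log_2n\rfloor$. We may therefore assume that $n$ is large and $4\le2^d\le\log_2n$.

*Step 1: the mappings.* For a small $\theta>0$ and $1\le j<d$, put
$$m_j=\big\lceil2^{d-j}n^{2^{-j}}/\theta\big\rceil,\qquad\omega_j=\frac\pi{2m_j}.$$
Let $\omega_d=\omega_{d-1}$ and $E=\operatorname{diag}(\omega_1,\dots,\omega_d)$. The $\omega_j$ are nondecreasing and at most $\theta$. Since $m_j/m_{j+1}^2\le8\theta\,2^{j-d}$ for $j\le d-2$,

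$$n\omega_1^2+\sum_{j<d}m_j\omega_{j+1}^2\le K\theta.\tag{2.9}$$

For $i=0,1$, define the skew-symmetric matrix
$$Q_i=\sum_{1\le j<d,\ j\equiv i\ ({\rm mod}\ 2)}\omega_j(e_{j+1}e_j^{\mathsf T}-e_je_{j+1}^{\mathsf T}).$$
Then $\|Q_ix\|\le\|Ex\|$. Put $L_1=(Q_0-Q_1)/(b-a)$ and $L_2=-Q_0/a-L_1$. These matrices are skew-symmetric, and $\|L_ix\|\le K_0\|Ex\|$ with $K_0=K_0(a,b)$. Set
$$B_i=L_i+\kappa E^2,\qquad\kappa=\eta(K_0+1)^2.$$
If $\kappa\theta\le1$, then $\eta\|B_ix\|^2\le\kappa\|Ex\|^2=\langle B_ix,x\rangle$. Thus $B_1,B_2$ are $\eta$-inverse strongly monotone. Furthermore,

$$aB_1+aB_2=-Q_0+2a\kappa E^2,\qquad bB_1+aB_2=-Q_1+(a+b)\kappa E^2.\tag{2.10}$$

*Step 2: the model path.* Let $\lambda_{2,s}=a$ throughout. The path first waits at $e_1$ for at most $n$ steps, with $\lambda_{1,s}=a$; note that $Q_0e_1=0$. It then performs turns $j=1,\dots,d-1$. Turn $j$ runs through
$$\cos(i\omega_j)e_j+\sin(i\omega_j)e_{j+1},\qquad0\le i\le m_j,$$
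with $\lambda_{1,s}=a$ for even $j$ and $\lambda_{1,s}=b$ for odd $j$.

Take $v_{i,s}=B_iy_s$ in Lemma 2.6. By (2.10), both $\|v_{i,s}\|^2$ and $\|\zeta_s\|$ are at most $K\omega_1^2$ while waiting, and at most $K\omega_{j+1}^2$ during turn $j$. Hence (2.9) gives

$$\|x_s-y_s\|\le K\sqrt\theta\tag{2.11}$$

along the whole path.

*Step 3.* For fixed $\theta$, the turns take $O(\sqrt n\log n)$ steps. Choose the waiting time so that turn $d-1$ begins at time $n$. Then $y_n=e_{d-1}$. Since $\|B_i\|\le K\omega_d$, for a sufficiently small fixed $\theta$ we obtain

$$\langle G_nx_n-x_n,e_d\rangle\ge\omega_{d-1}\langle x_n,e_{d-1}\rangle-K\omega_d^2\ge\tfrac12\omega_{d-1}\ge c\,n^{-2^{1-d}}.\tag{2.12}$$

(II) Put $D=d-h$. The preceding path in $\mathbf R^D$ stays in the positive orthant. We use the negative coordinate directions for $D-1$ further accelerations. These are triggered by $h$ auxiliary coordinates, which are reused cyclically.

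*Step 1: the geometry.* Take the path of (I) in $\mathbf R^D$, with waiting time $n$. Call its last turn, which ends at $z_1=e_D$, phase $0$. Write $x^{(k)}$ for the coordinates of $x$. For $1\le k<D$ define successively
$$\psi_1(x)=2x^{(D)}+x^{(1)}-1,\qquad\psi_k(x)=-\frac{2x^{(k-1)}}{t_{k-1}}+x^{(k)}-1\quad(k\ge2),$$
$$t_k=\frac{1-a/b}{\|\nabla\psi_k\|^2},\qquad z_{k+1}=z_k-t_k\nabla\psi_k.$$
Phase $k$ is the segment from $z_k$ to $z_{k+1}$. The $k$th coordinate vanishes at $z_1,\dots,z_k$ and equals $-t_k$ at $z_{k+1}$. Since $D\ge3$, it follows that:

- $\psi_k\le0$ at the origin and on the path before phase $k-1$;
- $\psi_k\le1$ during phase $k-1$;
- $a/b\le\psi_k\le1$ during phase $k$.

*Step 2: the problems.* Below, $O$ and $o$ refer to $n\to\infty$ with all other parameters fixed. Put $w_k=\epsilon^{q^k}$ and $s_k=w_kw_{k+h}$, where $\epsilon$ is chosen so that $s_0=n^{-2^{1-D}}$. Then $s_k=s_0^{q^k}$. The assumptions on $q$ and $h$ give

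$$w_{k+1}^2=o(s_k)\quad(k\ge0),\qquad w_{k-1}+s_0=o(s_k)\quad(k\ge1).\tag{2.13}$$

Let $C=\{(x,\xi)\in\mathbf R^D\times\mathbf R^h:\xi\ge0\}$, with the indices of $\xi$ read modulo $h$. Extend the two linear mappings of (I) by zero to $\mathbf R^d$, and use them in the two VIPs on $C$. Define
$$\chi_k\big((x,\xi),(x',\xi')\big)=w_k\big(\psi_k^+(x')\xi_k-\psi_k^+(x)\xi_k'\big),\qquad1\le k<D.$$
Let $\Theta_1$ and $\Theta_2$ be the sums of $\chi_k$ over odd and even $k$, respectively. Let $\Theta_3=0$, $\varphi_1=\varphi_2=0$, $A_1=A_2=A_3=0$, and
$$\varphi_3(x,\xi)=\sum_{k=1}^{D-1+h}w_k(\xi_k-w_k)^+.$$

The bifunctions are continuous, antisymmetric, and convex in their second variable on $C$. They vanish when either argument is $0$, and $\varphi_3\ge0=\varphi_3(0)$. Hence the origin is a common solution, and condition (B1) of [1] holds with comparison point $0$.

In (1.1), the term $\chi_k$ contributes the vector whose $x$-part is $w_k\xi_k\nabla\psi_k$ and whose $\xi_k$-component is $-w_k\psi_k(x)$, when $\psi_k(x)>0$. Otherwise we take its contribution to be zero.

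*Step 3: the model path.* Before phase $0$, take $\xi=0$, all GMEP step sizes equal to $a$, and zero vectors for the three GMEPs. During phase $k$, set
$$\xi_k=w_{k+h}\quad\text{if }k\ge1,\qquad\xi_{k+1}=w_{k+1}\quad\text{if }k+1<D,$$
and set the other auxiliary coordinates to zero. For $k\ge1$, give step size $b$ to the problem containing $\chi_k$ and step size $a$ to all others. In phase $0$, keep the GMEP step sizes at $a$ and the VIP step sizes as in (I).

We choose the subgradient of $\varphi_3$ to cancel the two large auxiliary components.

- The term $w_{k+1}(\xi_{k+1}-w_{k+1})^+$ is at its kink. Choose its slope to be $w_{k+1}\psi_{k+1}^+\in[0,w_{k+1}]$. This cancels the auxiliary component of $\chi_{k+1}$.
- For $k\ge1$, the terms numbered $k$ and $k+h$ together allow any slope in $[w_k,w_k+w_{k+h}]$. For large $n$ this interval contains $(b/a)w_k\psi_k$. After multiplication by the step sizes, that slope cancels the auxiliary component of $\chi_k$.

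Terms with larger indices contribute zero. Terms with indices below $k$ contribute $O(w_{k-1})$, and there are none when $k\le1$. The $x$-part contributed by $\chi_{k+1}$ is $O(w_{k+1}^2)$. For $k\ge1$, the VIPs contribute $O(s_0)$, while $\chi_k$ contributes the weighted $x$-part $bs_k\nabla\psi_k$.

In phase $k\ge1$, let the model point move by $-bs_k\nabla\psi_k$ for $\lfloor t_k/(bs_k)\rfloor$ steps. By (2.13), each defect is $o(s_k)$, and the squared norms of the selected vectors are $O(w_{k+1}^2)=o(s_k)$. Both sums in Lemma 2.6 therefore increase by $o(1)$ over the phase.

The same is true of the additional terms in phase $0$, which lasts $O(1/s_0)$ steps. Rounding to the endpoints and resetting $\xi$ between phases add finitely many defects of size $o(1)$. Thus the orbit stays within $K\sqrt\theta+o(1)$ of the model path.

Choose $\theta$ so that this distance is below $t_{D-1}/4$ for large $n$. In the last phase, the model point travels a distance of at least $t_{D-1}-o(1)$ in $O(1/s_{D-1})$ steps. Hence some $m\ge n$ satisfies
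$$\|x_{m+1}-x_m\|\ge c's_{D-1}=c'n^{-(q/2)^{D-1}}\ge c'm^{-(q/2)^{D-1}}.\qquad\square$$

**Proof of Corollary 2.3.** If $B_i$ is defined only on $C$, extend it by $B_iP_C+(I-P_C)/(2\eta_i)$. The extension is $\eta_i$-inverse strongly monotone because $(I-2\eta_iB_i)P_C$ is nonexpansive. It is affine in the affine case.

Each layer of $W_nx$ is a $\bar\lambda$-contraction of the ball with center $p$ and radius $\|x-p\|$. Hence $W=\lim W_n$ exists, $Wp=p$, and
$$\|W_nx-Wx\|\le2\bar\lambda^n\|x-p\|.$$
The outermost layer shows that $I-W$ is $1/(2\bar\lambda)$-inverse strongly monotone.

Put $\bar y_n=(I+\frac{1-\beta_n}{\beta_n}(I-W))^{-1}z_n$. The mapping $x_n\mapsto W\bar y_n$ has the form (2.1) with $J=M+N+2$: the last two factors are a backward step and a forward step for $I-W$. Comparing the equations for $y_n$ and $\bar y_n$ gives $\beta_n\|y_n-\bar y_n\|\le(\alpha_n+2\bar\lambda^n)R$. Therefore
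$$\|x_{n+1}-W\bar y_n\|\le K(\alpha_n+\sigma_n+\bar\lambda^n)R.$$
Apply Theorem 2.1 to the iterates from $\lceil n/2\rceil$ to $n+1$.

For sharpness, use the example of Theorem 2.2(I) with trivial GMEPs, $T_k=V=F=I$, $\gamma=\mu=1$, $f\equiv e_1$ and $\sigma_s=1/(s+1)$. When all $\alpha_s=0$, linearity gives
$$x_n=\frac1n\sum_{t=1}^nG_{n-1}\cdots G_te_1.$$
All but $o(n)$ of these orbits start during the waiting period, so (2.11) applies to them. The others have norm at most one. Hence (2.12) still holds for large $n$. The viscosity term changes the step by at most $2/n=o(n^{-2^{1-d}})$. By continuity, the lower bound persists for sufficiently small positive $\alpha_s$. □

## 3 Concluding Remarks

We have quantified the effect of freely varying step sizes on the asymptotic regularity of multi-step iterations in $\mathbf R^d$. The results compare with earlier work as follows.

(i) The condition $\|x_{n+1}-x_n\|\to0$ is a hypothesis in [1, Theorem 2.1(I)]. For bounded runs in finite dimension with $\alpha_n,\sigma_n\to0$, Corollary 2.3 derives it with an explicit rate. It needs neither summable variation, as in [7], nor an error bound, as in [8].

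(ii) A dimension-free rate requires some further assumption. By Theorem 2.2(I), two linear mappings in dimension about $\log_2\log_2n$ can make the $n$th step larger than a fixed constant. Only one step size varies, between two arbitrarily close fixed values. By Theorem 2.1(I), dimension of order $\log\log n$ is also necessary for this, even with nonlinear data.

(iii) These are worst-case statements about a prescribed iterate, and the examples depend on its index. Summing (2.6) shows that the best of the first $n$ iterates of (2.1) always has residual $O(n^{-1/2})$. The affine exponent is determined exactly. The nonlinear exponent is determined only within the bounds (2.2), and any reduction of the constant in Lemma 2.4 would narrow that gap.
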